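# Recovering low-rank tensors in any ortho-normal basis at the optimal sampling rate without joint coherence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ma, Ai, Du, Fang and Mei showed that tensor nuclear norm (TNN) minimisation recovers an $n\times n\times n_3$ tensor of tubal rank $r$ from $O(\nu rnn_3\log^2(nn_3))$ random coefficients in any ortho-normal basis. For a general basis they assume a tangent coherence condition and a joint coherence condition. We remove both the joint condition and one logarithm: $O(\nu rnn_3\log(nn_3))$ coefficients suffice under the tangent condition alone. Our method halves its error bound by solving polynomially many semidefinite programs, does not need to know $r$ or $\nu$, and amplifies arbitrary noise by only an absolute constant. The sampling rate is optimal up to a constant. A change of method is necessary, because under the same hypothesis TNN minimisation can fail at any sampling rate below $r/(r+1)$.

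## 1 | INTRODUCTION

The tensor singular value decomposition (t-SVD) [2] gives an order-3 tensor a tubal rank and a convex surrogate for it, the TNN. Zhang and Aeron [3] and Lu et al. [4] used the TNN to complete incoherent tensors from $O(rnn_3\log^2(nn_3))$ random entries. Song et al. [5] gave bounds in terms of the multi-rank.

In applications such as magnetic resonance imaging, the data are coefficients in a basis rather than entries. Ma et al. [1] extended the matrix theorem of Gross [6] to tensors in this setting. For a general basis, both papers require every basis element to have a small projection on the tangent space (*tangent coherence*) and a very small inner product with $U*V^T$ (*joint coherence*). Both pay a squared logarithm.

More is known for special bases. Gross [6] obtained a single logarithm for Fourier-type bases. For matrix entries, Chen [7] removed joint coherence and Ding and Chen [8] reduced the second logarithm. Hariri [9] and Yan et al. [10] recently eliminated it. Sampling entries according to leverage scores is treated in [11, 12]. For entries with arbitrary noise, the bound of [13] loses a dimension factor and that of [14] loses $r^{1.5+o(1)}$. We know of no published guarantee for a general basis under tangent coherence alone, even for matrices.

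We prove such a guarantee, with one logarithm and constant noise amplification (Theorem 2). The proof has two parts. First, sampling nearly preserves inner products between the true tangent space and *all* incoherent tensors. This is a form of the weak restricted isometry of Candès and Plan [15], here with a single logarithm. Second, this property supplies cutting planes that separate the true singular subspaces from those of a wrong candidate.

Several tools come from earlier work:

- The level-set decomposition follows Haviv and Regev [16]. Paying for a multiscale description with an entropy potential appears in Burstein, Iosevich and Krause [17].
- Deriving tail bounds from regret bounds follows Rakhlin and Sridharan [18].
- The local convexity of matrix entropy is used as in Hazan, Kale and Shalev-Shwartz [19].
- We relax projections by a matrix perspective as in [20], and linearise the Frobenius norm as in Doan and Vavasis [21].

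Section 2 reviews t-SVD. Section 3 states the method and the main theorem, and Section 4 proves it. Section 5 shows that it is sharp, and Section 6 concludes. The appendices contain the remaining proofs.

## 2 | BRIEF OVERVIEW OF t-SVD

### 2.1 Notations and preliminaries

All tensors are real. For tensors of size $n_1\times n_2\times n_3$ we put
$$n=\min(n_1,n_2),\qquad N=n_1n_2n_3,\qquad d=(n_1+n_2)n_3 .$$
Note that $N\le d^2/4$. The letter $C$ denotes absolute constants.

Let $\bar X$ be the $n_1n_3\times n_2n_3$ block circulant matrix whose first block column consists of the frontal slices of $X$. The t-product and the transpose are defined by $\overline{X*Y}=\bar X\bar Y$ and $\overline{X^T}=\bar X^T$. We write $XY$ for $X*Y$.

With $\operatorname{Tr}$ the matrix trace, put $\operatorname{tr}A=\operatorname{Tr}(\bar A)/n_3$. The entrywise inner product is then $\langle X,Y\rangle=\operatorname{tr}(X^TY)$, with norm $\|X\|_F$. The spectral norm is $\|X\|=\|\bar X\|$.

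Functions of a symmetric block circulant matrix are block circulant. So the order $\preceq$, square roots, spectral projections and the pseudo-inverse $P^\dagger$ all make sense for symmetric tensors. We write $P^{\dagger/2}=(P^\dagger)^{1/2}$, and $P^\perp=I-P$ for a projection $P$.

### 2.2 Tensor singular value decomposition

**Definition 1** (Ranks and TNN). Apply the discrete Fourier transform along the third mode of $M$. The *tubal rank* $r$ is the largest rank of the resulting frontal slices. Their *average rank* is $\bar r=\operatorname{rank}(\bar M)/n_3\le r$. The TNN of $M$ is the nuclear norm of $\bar M$.

**Theorem 1** (Reduced t-SVD [2]). *A tensor of tubal rank $r$ factors as $M=USV^T$, where $U^TU=V^TV=I$ and $S\in\mathbb R^{r\times r\times n_3}$ has diagonal frontal slices.*

Let $P_M$ and $Q_M$ be the projections onto the ranges of $MM^T$ and $M^TM$. The *tangent space* $T$ is the range of the orthogonal projection
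$$\mathcal P_TY=Y-P_M^\perp YQ_M^\perp .$$
The space $T_0$ used in [1] is defined in the same way from $UU^T\succeq P_M$ and $VV^T\succeq Q_M$. Hence $T\subseteq T_0$.

## 3 | THEOREM AND METHOD

Let $\{W_a\}_{a=1}^N$ be an ortho-normal basis. Each index $a$ belongs to $\Omega$ independently with probability $p_a\in[1/N,1]$, and $\delta_a$ is the indicator of this event. Put
$$\mathcal R_\Omega X=\sum_a\frac{\delta_a}{p_a}\langle W_a,X\rangle W_a,\qquad \mathcal D=\mathcal R_\Omega-\mathcal I,\qquad \|X\|_\Omega^2=\langle X,\mathcal R_\Omega X\rangle .$$
We observe the coefficients on $\Omega$ of a tensor $B$. Without noise, $B=M$.

**Definition 2** (Coherence conditions [1]). The Fourier-type, tangent and joint conditions are, respectively,
$$\max_a\|W_a\|^2\le \frac{\nu}{n},\tag{1}$$
$$\max_a\|\mathcal P_{T_0}W_a\|_F^2\le \frac{2\nu r}{n},\tag{2}$$
$$\max_a\langle W_a,UV^T\rangle^2\le \frac{\nu r}{n^2n_3}.\tag{3}$$

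The main theorem of [1] assumes either (1), or both (2) and (3). It gives exact recovery by TNN minimisation at a uniform rate $p$ of order $\nu r\log^2d/n$. We use only the *leverage scores*
$$\ell_a=\|P_MW_a\|_F^2+\|W_aQ_M\|_F^2 .$$

**Theorem 2.** *There is an absolute constant $C_0$ with the following property. Let $\beta\ge1$, and let $M$ be a fixed tensor such that*
$$p_a\ge\min\{1,\;C_0\beta\,\ell_a\log d\}\quad\text{for all }a.\tag{4}$$
*With probability at least $1-d^{-\beta}$, simultaneously for all $B$ and all $t\ge0$, the iterates of Algorithm 2 below satisfy*
$$\|X_t-M\|_F\le\max\{2^{2-t}\|B\|_\Omega,\;300\,\|B-M\|_\Omega\}.\tag{5}$$
*In particular, without noise $\|X_t-M\|_F\le2^{3-t}\|M\|_F$. Each iteration solves $O(dN^2)$ semidefinite programs and eigenvalue problems of size polynomial in $N$.*

**Corollary 1.** *For $M\neq 0$, the conclusion of Theorem 2 holds in each of the following cases.*

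1. *Condition (2) holds and $p_a=p\ge4C_0\beta\,\nu r\log d/n$.*
2. *Condition (1) holds and $p_a=p\ge2C_0\beta\,\nu\bar r\log d/n$.*
3. *$M$ and the basis are arbitrary, and $p_a$ is the least value in $[1/N,1]$ satisfying (4). Then $\mathbb E|\Omega|\le1+C_0\beta\,\bar r\,d\log d$.*

*Proof.* For the first two cases use $\ell_a\le2\|\mathcal P_{T_0}W_a\|_F^2$ and $\ell_a\le2\bar r\|W_a\|^2$. For the third, the projections $Y\mapsto P_MY$ and $Y\mapsto YQ_M$ have ranks $n_2n_3\bar r$ and $n_1n_3\bar r$, so $\sum_a\ell_a=\bar rd$. ∎

Cases 1 and 2 cover every tensor covered by [1], at a sampling rate smaller by a factor of order $\log d$. Nothing depends on the condition number of $M$. Since $\mathbb E\|B-M\|_\Omega^2=\|B-M\|_F^2$ for fixed $B$, the bound (5) also applies to tensors that are only approximately of low rank.

We now describe the method. Put $\tau=1/(C_0\beta\log d)$, where $C_0\ge2$ so that $\tau\le1$, and let $\mathcal A=\{a:p_a<1\}$.

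**Definition 3** (Admissible pair). A *pair* $R=(P,Q)$ consists of symmetric tensors $0\preceq P\preceq I$ and $0\preceq Q\preceq I$ of sizes $n_1\times n_1\times n_3$ and $n_2\times n_2\times n_3$. Put
$$|Y|_R^2=\|P^{1/2}Y\|_F^2+\|YQ^{1/2}\|_F^2=\langle Y,PY+YQ\rangle ,$$
which is linear in $R$. The pair is *admissible* if $|W_a|_R^2\le\tau p_a$ for all $a\in\mathcal A$.

Condition (4) says exactly that $\Pi=(P_M,Q_M)$ is admissible. Also,
$$\|\mathcal P_TY\|_F^2\le|Y|_\Pi^2\le2\|\mathcal P_TY\|_F^2.\tag{6}$$

**Definition 4** (Perspective function). If $X=PP^\dagger X=XQ^\dagger Q$, put
$$q(X,R)=\tfrac12\big(\|P^{\dagger/2}X\|_F^2+\|XQ^{\dagger/2}\|_F^2\big).$$
Otherwise put $q(X,R)=\infty$. Let $\|X\|_\tau$ be the minimum of $\sqrt{q(X,R)}$ over admissible $R$.

By Schur complements, $q(X,R)$ is the minimum of $\frac12(\operatorname{tr}A+\operatorname{tr}A')$ subject to
$$\begin{pmatrix}\bar P&\bar X\\ \bar X^T&\bar A\end{pmatrix}\succeq0,\qquad\begin{pmatrix}\bar A'&\bar X\\ \bar X^T&\bar Q\end{pmatrix}\succeq0 .$$
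So $q$ is jointly convex, lower semicontinuous and semidefinite representable. We have $q(X,R)\ge\|X\|_F^2$ and $q(M,\Pi)=\|M\|_F^2$. Small multiples of $(I,I)$ are admissible, so $\|X\|_\tau$ is finite.

Fix $\kappa=10^{-3}$ and write $m(K)=(\|K\|_F^2+\|K\|_\Omega^2)^{1/2}$.

**Algorithm 1** (One stage)

**Input:** a tensor $Z$ and a radius $\Delta$. Start with an empty list $\mathcal L$.

1. Minimise $\|P\|_F^2+\|Q\|_F^2$ over tensors $X$ and admissible pairs $R=(P,Q)$ subject to
$$\begin{aligned}&q(X,R)-2\langle X,Z\rangle+\|Z\|_F^2\le\Delta^2,\\&\|X-B\|_\Omega\le\Delta/100,\qquad |Y|_R^2\le\kappa^2\quad(Y\in\mathcal L).\end{aligned}\tag{7}$$
If this program is infeasible, return $Z$.
2. Let $P_+$ and $Q_+$ be the spectral projections of $P$ and $Q$ for the eigenvalues at least $1/100$. Maximise $|\mathcal DK|_R$ over $K=P_+KQ_+$ with $m(K)\le1$. This is a generalised eigenvalue problem.
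3. If the maximum is at most $2\kappa$, return $X$. Otherwise add $\mathcal DK$ to $\mathcal L$ and go to step 1.

**Algorithm 2** (Recovery)

Set $X_0=0$. For $t\ge0$, let $X_{t+1}$ be the output of Algorithm 1 with $Z=X_t$ and $\Delta=\Delta_t:=2^{2-t}\|B\|_\Omega$.

The algorithms use only the basis, the $p_a$, the parameter $\beta$ and the observed coefficients. All stages use the same sample. As is usual for nuclear norm guarantees, we regard the subproblems as solved exactly.

Step 2 takes the place of a uniform restricted isometry, which is not available at the rate (4). Already for Hadamard measurements of diagonal matrices, such an isometry needs two logarithms [22].

## 4 | PROOF OF THEOREM 2

The theorem rests on one probabilistic statement and two deterministic ones. They are combined in Appendix 7.1.

**Proposition 1.** *Assume (4) with $C_0$ large enough. With probability at least $1-d^{-\beta}$, the following hold:*

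(a) $\frac12\|X\|_F^2\le\|X\|_\Omega^2\le2\|X\|_F^2$ *for all* $X\in T$;

(b) $\|\mathcal P_T\mathcal DK\|_F\le\frac{\kappa}{20}(\|K\|_\tau+\|K\|_\Omega)$ *for all tensors* $K$.

**Lemma 1.** *Assume (4), (a) and (b). If $\|Z-M\|_F\le\Delta$ and $\|B-M\|_\Omega\le\Delta/100$, then the output $X$ of Algorithm 1 satisfies $\|X-M\|_F\le\Delta/2$.*

**Lemma 2.** *On every input, Algorithm 1 stops after $O(dN^2)$ passes.*

### 4.1 Proof of Proposition 1

We need a measure of the size of a set of coefficient vectors.

**Definition 5** (Potential). A set $F\subset\mathbb R^{\mathcal A}$ has a *potential of height* $h>0$ if the following holds. There are a finite-dimensional compact convex set $\mathcal K\ni0$, a linear map $f$ with $F\subseteq f(\mathcal K)$, and a continuous $\Phi:\mathcal K\to[0,h]$ such that
$$\frac{\Phi(x)+\Phi(y)}2-\Phi\Big(\frac{x+y}2\Big)\ge\frac12\|f(x)-f(y)\|_\infty^2\qquad(x,y\in\mathcal K).\tag{8}$$

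**Lemma 3.** *Let $F$ and $F'$ have potentials of heights $h$ and $h'$. Let $0<\theta\le1/4$ and $0<\zeta<1$. With probability at least $1-\zeta$, all $u\in F$ and $z\in F'$ satisfy*
$$\sum_{a\in\mathcal A}(p_a-\delta_a)u_az_a\le2\theta\sum_{a\in\mathcal A}(p_a+\delta_a)(u_a^2+z_a^2)+\frac{Ch}{\theta^3}\log\frac{2N}\zeta+\frac{h'}\theta .\tag{9}$$

**Lemma 4.** *Let $c(K)=(\langle W_a,K\rangle/\sqrt{p_a})_{a\in\mathcal A}$. The set $\{c(K):\|K\|_\tau\le1\}$ has a potential of height $C\tau\log(d/\tau)$.*

These lemmas are proved in Appendices 7.2 and 7.3. In (9) the logarithm multiplies $h$ but not $h'$. We will use the set of Lemma 4 only as $F'$, so the two logarithms add instead of multiplying.

If $\mathcal A$ is empty, then $\mathcal D=0$ and there is nothing to prove. Otherwise let $F$ be the image under $c$ of the unit ball of $T$. By (6) and the admissibility of $\Pi$, we have $\|c(X)\|_\infty^2\le\tau\|X\|_F^2$ on $T$. So $\Phi(X)=2\tau\|X\|_F^2$ is a potential of height $2\tau$ for $F$.

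Apply Lemma 3 with $\theta=\kappa/200$ and $\zeta=d^{-\beta}/2$, once with $F'=F$ and once with the set of Lemma 4. In both cases the last two terms of (9) total at most
$$C\theta^{-3}\big(\tau\beta\log d+\tau\log(1/\tau)\big)\le C\theta^{-3}C_0^{-1/2},$$
which is at most $\theta$ for large $C_0$. Indices outside $\mathcal A$ contribute nothing to $\mathcal D$, and $F=-F$. Therefore
$$|\langle X,\mathcal DK\rangle|\le2\theta\big(m(X)^2+m(K)^2\big)+\theta\tag{10}$$
whenever $X$ is in the unit ball of $T$, and $K$ is in that ball or satisfies $\|K\|_\tau\le1$.

Take $K=X$ with $\|X\|_F=1$. Then $\big|\|X\|_\Omega^2-1\big|\le4\theta(1+\|X\|_\Omega^2)+\theta$, which gives (a).

For (b), scale $K$ so that $\|K\|_\tau+\|K\|_\Omega=1$. Then $m(K)\le1$, and $m(X)^2\le3$ by (a). The right side of (10) is at most $9\theta\le\kappa/20$. Maximising over $X$ gives (b). ∎

### 4.2 Proof of Lemma 1

The case $\Delta=0$ is trivial, so by scaling let $\Delta=1$.

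**The true tensor stays feasible.** If $R$ is admissible and $K=P_+KQ_+$, then $q(K,R)\le100\|K\|_F^2$. By (6) and (b),
$$|\mathcal DK|_\Pi\le\frac{\sqrt2\,\kappa}{20}\big(10\|K\|_F+\|K\|_\Omega\big)\le\kappa\,m(K).\tag{11}$$
So $(M,\Pi)$ satisfies (7) in every pass, and the algorithm returns from step 3. Let $(X,R)$ be the last solution. It satisfies
$$|\mathcal DK|_R\le2\kappa\,m(K)\quad\text{whenever }K=P_+KQ_+.\tag{12}$$

**Factorisation of the error.** Put $H=X-M$, $H_T=\mathcal P_TH$ and $H_\perp=H-H_T$. Then $\|H\|_\Omega\le0.02$. Define
$$g_P=\|(P^\dagger-PP^\dagger)^{1/2}X\|_F^2,\qquad g_Q=\|X(Q^\dagger-QQ^\dagger)^{1/2}\|_F^2,$$
and $g=(g_P+g_Q)/2=q(X,R)-\|X\|_F^2$. With $e=\|X-Z\|_F$, the first constraint in (7) reads $g+e^2\le1$. Hence $g\le1$ and
$$\|H\|_F^2+g\le(1+e)^2+1-e^2\le4 .$$

Let $L_1=P^{\dagger/2}XQ_M^\perp$ and $L_2=P_M^\perp XQ^{\dagger/2}$. Since $MQ_M^\perp=0$,
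$$\|L_1\|_F^2\le\|XQ_M^\perp\|_F^2+g_P\le\|H\|_F^2+g_P .$$
The same holds for $L_2$ with $g_Q$. Thus
$$HQ_M^\perp=P^{1/2}L_1,\qquad P_M^\perp H=L_2Q^{1/2},\qquad\|L_1\|_F^2+\|L_2\|_F^2\le8.\tag{13}$$

The pair $R'=\frac14(P_M^\perp PP_M^\perp,\;Q_M^\perp QQ_M^\perp)$ is admissible, because $|W_a|_{R'}\le\frac12(|W_a|_R+|W_a|_\Pi)$ by the triangle inequality. Its first component is $GG^T$ with $G=\frac12P_M^\perp P^{1/2}$, and $H_\perp=2GL_1$. As $(GG^T)^{\dagger/2}G$ is a partial isometry, $\|(GG^T)^{\dagger/2}H_\perp\|_F\le2\|L_1\|_F$. The same argument applies on the right with $L_2$. So $q(H_\perp,R')\le16$, and
$$\|H_\perp\|_\tau\le4.$$

**The tangent part is small.** By (a), $\|H_\perp\|_\Omega\le\|H\|_\Omega+\|H_T\|_\Omega\le0.02+2\sqrt2\le3$. Since $\langle H_T,H_\perp\rangle=0$, (a) and (b) give
$$\tfrac12\|H_T\|_F^2\le\|H_T\|_\Omega^2=\langle H_T,\mathcal R_\Omega H\rangle-\langle H_T,\mathcal DH_\perp\rangle\le\Big(0.02\sqrt2+\frac{7\kappa}{20}\Big)\|H_T\|_F .$$
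Therefore $\|H_T\|_F\le0.06$.

**The error is close to the tested subspace.** Let $K=P_+HQ_+$. An eigenvalue $\lambda\in(0,1/100)$ of $P$ has $1/\lambda-1>99$, and $X=PP^\dagger X$. So $\|P_+^\perp X\|_F^2\le g_P/99\le2/99$. Then
$$\|P_+^\perp H\|_F\le\|P_+^\perp XQ_M^\perp\|_F+\|HQ_M\|_F\le0.15+0.06=0.21 .$$
The same bound holds for $HQ_+^\perp$. The two terms of $H-K=P_+^\perp H+P_+HQ_+^\perp$ are orthogonal, so
$$\|H-K\|_F^2\le2(0.21)^2<0.09.\tag{14}$$

**The tested part is small.** We have $\|K\|_F\le\|H\|_F\le2$. By (12),
$$m(K)^2-2\|K\|_F^2=\langle K,\mathcal DK\rangle\le\|P^{\dagger/2}K\|_F\,|\mathcal DK|_R\le40\kappa\,m(K),$$
so $m(K)\le3$. Write $H=HQ_M+P^{1/2}L_1$. By (11), (12) and (13),
$$|\langle H,\mathcal DK\rangle|\le\|H\|_F\,|\mathcal DK|_\Pi+\|L_1\|_F\,|\mathcal DK|_R\le6\kappa+18\kappa .$$
Since $K$ is an orthogonal projection of $H$,
$$\|K\|_F^2=\langle H,K\rangle=\langle H,\mathcal R_\Omega K\rangle-\langle H,\mathcal DK\rangle\le0.02\cdot3+24\kappa<0.09 .$$
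Adding (14) gives $\|H\|_F^2<0.18<1/4$. ∎

### 4.3 Proof of Lemma 2

Write $\|R\|_F^2=\|P\|_F^2+\|Q\|_F^2\le n_1+n_2$. Suppose a pass finds $R$ and adds $Y=\mathcal DK$, and the next pass finds $R'=(P',Q')$. Since $p_a\ge1/N$, we have $\|Y\|_F^2\le Nm(K)^2\le N$. Therefore
$$3\kappa^2\le|Y|_R^2-|Y|_{R'}^2\le N\big(\|P-P'\|+\|Q-Q'\|\big)\le N\sqrt{2n_3}\,\|R-R'\|_F .$$
The pair $R$ has least norm in a convex set containing $R'$, so
$$\|R'\|_F^2-\|R\|_F^2\ge\|R-R'\|_F^2\ge\frac{9\kappa^4}{2n_3N^2}.$$
Hence there are at most $2+dN^2/\kappa^4$ passes. ∎

## 5 | SHARPNESS RESULTS

In this section $n_1=n_2=n$ and $p_a=p$. Let $M_0$ have first frontal slice $\operatorname{diag}(I_r,0)$ and all other slices zero. Then $\|M_0\|_F^2=r$ and $\|M_0\|_{\rm TNN}=rn_3$. Its tangent space $T=T_0$ consists of the tensors that vanish wherever the first two indices both exceed $r$. So $\dim T\le2rnn_3$.

### 5.1 TNN minimisation fails under the tangent condition alone

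**Theorem 3.** *Let $1\le r<n$. There is an ortho-normal basis in which $M_0$ satisfies (2) with $\nu=2$ and the following holds. If $p=\frac r{r+1}-\epsilon$ with $\epsilon>0$, then with probability at least $1-e^{-2\epsilon^2(n-r)n_3}$ some tensor of smaller TNN has the same sampled coefficients as $M_0$.*

*Proof.* Let $\mathcal E\subset T^\perp$ consist of the tensors supported in row $r+1$ and columns $r+1,\dots,n$. For $E\in\mathcal E$ the matrix $\bar E$ has rank at most $n_3$, so $\|E\|_{\rm TNN}\le n_3\|E\|_F$.

Put $k=(n-r)n_3+1$. Choose an ortho-normal basis $W_1,\dots,W_k$ of $\mathbb RM_0\oplus\mathcal E$ with $\langle W_a,M_0\rangle=\sqrt{r/k}$ for all $a\le k$. These elements have $\|\mathcal P_TW_a\|_F^2=1/k\le r/n$.

Every real symmetric operator has constant diagonal in some ortho-normal basis. Choose such a basis for $\mathcal P_T$ on the orthogonal complement of $\mathbb RM_0\oplus\mathcal E$. Since $k\le nn_3$, the diagonal value is at most $2rnn_3/(N-k)\le4r/n$. So (2) holds with $\nu=2$.

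Let $\alpha$ be the fraction of $\{1,\dots,k\}$ that is sampled. The tensor $X=\sum_{a\in\Omega}\langle W_a,M_0\rangle W_a$ fits the data and has $\|X\|_F^2=\langle X,M_0\rangle=\alpha r$. So $X=\alpha M_0+E$ with $E\in\mathcal E$ and $\|E\|_F^2=r\alpha(1-\alpha)$. If $\alpha<r/(r+1)$, then
$$\|X\|_{\rm TNN}\le n_3\big(\alpha r+\sqrt{r\alpha(1-\alpha)}\big)<rn_3 .$$
Hoeffding's inequality gives the stated probability. ∎

### 5.2 The sampling rate is optimal

The next proof adapts the coupon collector argument of Candès and Tao [23].

**Theorem 4.** *Let $\nu\ge4$, $\nu r\le n$ and $p\le\min\{1/2,\;\nu r\log(nn_3)/(8n)\}$. There is an ortho-normal basis such that, for every recovery method, some tensor of tubal rank $r$ satisfying (2) is recovered exactly with probability at most $e^{-\sqrt{nn_3}}$.*

*Proof.* Let $k=\lceil n/(\nu r)\rceil\le2n/(\nu r)$, so that $k\dim T\le N$. To each standard unit tensor $E_i\in T$ attach $k-1$ elements of an ortho-normal basis of $T^\perp$, using no element twice. Rotate each group of $k$ tensors so that all its members have inner product $k^{-1/2}$ with $E_i$. Complete the basis inside $T^\perp$. Then $\|\mathcal P_TW_a\|_F^2\le1/k\le\nu r/n$ for all $a$.

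Let $M=M_0+\sum_ix_iE_i$, where the sum is over the $rnn_3$ unit tensors in the first $r$ rows. Take the $x_i$ independent and uniform on a small interval around $0$. Every Fourier slice of $M$ has rank $r$, and (2) holds by continuity.

The variable $x_i$ affects only the coefficients in its own group. If one of these groups is not sampled, any method succeeds with conditional probability zero. The groups are missed independently, each with probability $(1-p)^k\ge e^{-2pk}\ge(nn_3)^{-1/2}$. So the success probability, averaged over $M$, is at most $e^{-\sqrt{nn_3}}$. ∎

The noise term in (5) is also optimal up to its constant. For $s>0$, the tensor $B=(1+s)M$ has the same leverage scores as $M$. A method that is exact on $B$ therefore errs on $M$ by $\|B-M\|_F$. By Proposition 1(a), this is at least $\|B-M\|_\Omega/\sqrt2$.

## 6 | CONCLUSION

The results are the following:

1. In any ortho-normal basis, tangent coherence alone allows recovery at a sampling rate of order $\nu r\log d/n$. No method achieves a lower order for all bases.
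2. The method converges geometrically, permits variable sampling densities and has constant noise amplification.
3. TNN minimisation has no such guarantee.

We have not optimised the constants or tested the method numerically. Its cost is polynomial but much higher than that of one TNN minimisation. Finding a fast method with the same guarantee remains open.

## 7 | APPENDICES

### 7.1 Main proof

Work on the event of Proposition 1, which does not depend on $B$. Put $\eta=\|B-M\|_\Omega$. Since $M\in T$,
$$\|X_0-M\|_F\le\sqrt2\,\|M\|_\Omega\le\sqrt2\,(\Delta_0/4+\eta)\le\max\{\Delta_0,100\eta\}.$$
Let $t_*\le\infty$ be the first $t$ with $\Delta_t<100\eta$. By Lemma 1 and induction, $\|X_t-M\|_F\le\max\{\Delta_t,100\eta\}$ for all $t\le t_*$.

In every stage $\|X_{t+1}-X_t\|_F\le\Delta_t$, by the first constraint in (7). After time $t_*$ the iterates therefore move by at most $2\Delta_{t_*}<200\eta$ in total. This proves (5). The noiseless bound follows from $\|M\|_\Omega\le\sqrt2\|M\|_F$, and Lemma 2 gives the cost. ∎

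### 7.2 Proof of Lemma 3

Let $(\mathcal K,f,\Phi)$ and $(\mathcal K',f',\Phi')$ be the potentials of $F$ and $F'$. Inequality (8) has two consequences. Taking $y=0$ gives $\|f(x)\|_\infty\le\rho:=\sqrt{2h}$. Next, let $\psi$ be convex and let $x$ minimise $\Phi+\psi$ on a convex subset of $\mathcal K$ containing $y$. Comparing $x$ with $(x+y)/2$ gives
$$(\Phi+\psi)(y)\ge(\Phi+\psi)(x)+\|f(y)-f(x)\|_\infty^2.\tag{15}$$
The same holds for $\Phi'$ and $f'$. Write $\mu_a=p_a+\delta_a\le2$.

**Step 1: a short description of $u$.** Let $J$ be the least positive integer with $4^J\ge N$, and let $\gamma_j=2^{-j}\rho$. Split $[-\rho,\rho]$ into $2^{J+2}$ closed intervals of length $\gamma_J/2$. A *letter* is an index $a$ together with one of these intervals. It stands for the constraint that $f_a(y)$ lies in the interval. For each word $w$ whose constraints can be met in $\mathcal K$, fix a minimiser $y_w$ of $\Phi$ under them.

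Given $u\in F$, start from the empty word and run rounds $j=1,\dots,J$. In round $j$, while some $a$ has $|f_a(y_w)-u_a|>\gamma_j$, append $a$ with an interval containing $u_a$. The constraints remain feasible because $u\in f(\mathcal K)$.

Each such letter moves $f_a(y_w)$ by at least $\gamma_j/2$. By (15) it raises $\Phi(y_w)$ by at least $\gamma_j^2/4$. So if round $j$ appends $k_j$ letters, then $\sum_jk_j\gamma_j^2\le4h$. At the end of round $j$, the vector $u^j=f(y_w)$ satisfies $\|u^j-u\|_\infty\le\gamma_j$.

Let $\sigma_j$ be the transcript of the first $j$ rounds, with a separator after each round. It is a string over an alphabet of size $A\le9N^{3/2}$, and it determines $u^1,\dots,u^j$. The lengths satisfy
$$\sum_j\gamma_j^2|\sigma_j|\le\frac43\sum_j\gamma_j^2(k_j+1)\le7h.\tag{16}$$

Let $I_j$ be the set of $a\notin I_1\cup\dots\cup I_{j-1}$ with $|u^j_a|\ge(1+1/\theta)\gamma_j$, and let $I=\bigcup_jI_j$. Put $v_a=u_a^j$ on $I_j$, and $v_a=0$ outside $I$. For $a\in I_j$,
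$$|u_a-v_a|\le\gamma_j\le\theta|u_a|,\qquad|v_a|\le4\gamma_j/\theta.\tag{17}$$
For $j=1$ the last bound follows from $|v_a|\le\rho$. For $j>1$ it follows from $|v_a|\le|u_a^{j-1}|+3\gamma_j\le(5+2/\theta)\gamma_j$. Outside $I$ we have $|u_a|\le2\gamma_J/\theta$, so
$$\sum_{a\notin I}u_a^2\le8h/\theta^2.\tag{18}$$
Nothing in this step depends on the sample.

**Step 2: replacing $z$ by predictions.** Order $I$ by listing $I_1,I_2,\dots$ in turn, each in increasing order, and denote this order by $\prec$. For $a\in I$ define
$$\varphi_a(s)=(p_a-\delta_a)v_as-\theta\mu_as^2,\qquad G_a(y)=\sum_{b\prec a}\varphi_b(f'_b(y))-\Phi'(y)/\theta .$$
Let $\hat z_a$ be the value of $f'_a$ at a maximiser of $G_a$ on $\mathcal K'$. By (15) this value is unique, and
$$G_a(y)\le\max G_a-(f'_a(y)-\hat z_a)^2/\theta .$$

The concave function $\varphi_a$ lies below its tangent at $\hat z_a$. That tangent has slope $s_a=(p_a-\delta_a)v_a-2\theta\mu_a\hat z_a$, and $s_a^2\le2\mu_a(v_a^2+\hat z_a^2)$. Since $s_ax-x^2/\theta\le\theta s_a^2/4$ for all $x$,
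$$\max\,(G_a+\varphi_a\circ f'_a)\le\max G_a+\varphi_a(\hat z_a)+\tfrac\theta2\mu_a(v_a^2+\hat z_a^2).$$
Sum over $I$ and use $0\le\Phi'\le h'$. For every $z\in F'$ we obtain
$$\sum_{a\in I}\varphi_a(z_a)\le\frac{h'}\theta+\frac\theta2\sum_{a\in I}\mu_av_a^2+\sum_{a\in I}\xi_a,\qquad\xi_a=(p_a-\delta_a)v_a\hat z_a-\frac\theta2\mu_a\hat z_a^2.\tag{19}$$
The right side does not involve $z$.

**Step 3: a union bound over transcripts.** Fix a string $\sigma$ that equals $\sigma_j$ for some $u\in F$ and some $j$. It determines $j$, the sets $I_1,\dots,I_j$ and the values of $v$ on them. For $a\in I_j$, the prediction $\hat z_a$ depends only on $\sigma$ and on the $\delta_b$ with $b\prec a$.

Put $\lambda_j=\theta^3/(32\gamma_j^2)$ and $\omega=-\lambda_jv_a\hat z_a$. By (17), $\lambda_jv_a^2\le\theta/2$, so $\lambda_j\xi_a\le(\delta_a-p_a)\omega-\mu_a\omega^2$. Hence
$$\mathbb E\big[e^{\lambda_j\xi_a}\mid\delta_b,\ b\prec a\big]\le e^{-p_a(\omega+\omega^2)}\big(1-p_a+p_ae^{\omega-\omega^2}\big)\le1 .$$
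The last step uses $e^{\omega-\omega^2}\le1+\omega+\omega^2$. For $\omega\le1$ this follows from $e^\omega\le1+\omega+\omega^2$, and for $\omega>1$ the left side is below $1$.

By Markov's inequality, the event $\lambda_j\sum_{a\in I_j}\xi_a>|\sigma|\log(2A/\zeta)$ has probability at most $(\zeta/2A)^{|\sigma|}$. There are at most $A^l$ strings of length $l\ge1$, so these probabilities sum to at most $\zeta$. Outside these events, (16) gives, for every $u\in F$,
$$\sum_{a\in I}\xi_a\le224\,\theta^{-3}h\log(2A/\zeta).\tag{20}$$

**Step 4: conclusion.** We have
$$\sum_a(p_a-\delta_a)u_az_a\le\sum_{a\in I}\varphi_a(z_a)+\theta\sum_a\mu_az_a^2+\sum_a\mu_a|u_a-v_a||z_a| .$$
By (17) and (18), the last sum is at most
$$\theta\sum_a\mu_az_a^2+\frac1{4\theta}\sum_a\mu_a(u_a-v_a)^2\le\theta\sum_a\mu_az_a^2+\frac\theta4\sum_a\mu_au_a^2+\frac{4h}{\theta^3}.$$
Insert (19) and (20), and use $v_a^2\le2u_a^2$. This gives (9). ∎

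### 7.3 Proof of Lemma 4

The map
$$K\mapsto\tilde K=\frac1{\sqrt{2n_3}}\begin{pmatrix}0&\bar K\\ \bar K^T&0\end{pmatrix}$$
is an isometry into the symmetric $d\times d$ matrices. Put $Y_a=\tilde W_a/\sqrt{p_a}$, so that $\|Y_a\|^2\le N$.

Let $k\ge1$ be the least integer with $4^k\ge d^2/\tau$, and let $\Sigma=\{\pm2^i:|i|\le k\}$. Define the block diagonal matrices $A_a=\bigoplus_{s\in\Sigma}Y_a/s$, of order $D=d|\Sigma|\ge12$. Let
$$\mathcal K=\{x\succeq0:\ \operatorname{Tr}x\le3,\ \operatorname{Tr}(xA_a^2)\le\tau\text{ for all }a\in\mathcal A\},\qquad f_a(x)=\operatorname{Tr}(A_ax).$$

**The set lies in $f(\mathcal K)$.** Suppose $q(K,R)\le1$ with $R$ admissible, and put $\bar R=\operatorname{diag}(\bar P,\bar Q)$. The range of $\tilde K$ lies in that of $\bar R$, and
$$\operatorname{Tr}(\tilde K\bar R^\dagger\tilde K)=q(K,R)\le1,\qquad\operatorname{Tr}(\bar RY_a^2)=\frac{|W_a|_R^2}{2p_a}\le\frac\tau2 .$$
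Diagonalise $\bar R^{\dagger/2}\tilde K\bar R^{\dagger/2}=\sum_{i=1}^d\lambda_ie_ie_i^T$ with ortho-normal $e_i$, and put $v_i=\bar R^{1/2}e_i$. Then
$$\sum_iv_iv_i^T=\bar R,\qquad\sum_i\lambda_iv_iv_i^T=\tilde K,\qquad\sum_i\lambda_i^2\|v_i\|^2\le1 .$$

Discard the indices with $\lambda_i=0$. Let $s_i\in\Sigma$ have the sign of $\lambda_i$ and the least modulus that is at least $\min\{|\lambda_i|,2^k\}$. Set
$$x=\bigoplus_{s\in\Sigma}\ \sum_{i:\,s_i=s}s\lambda_iv_iv_i^T\succeq0 .$$
Then $f_a(x)=\operatorname{Tr}(Y_a\tilde K)$, so $f(x)=c(K)$. Since $s_i\lambda_i\le2\lambda_i^2+4^{-k}$, we have $\operatorname{Tr}x\le2+4^{-k}d\le3$. Since $\lambda_i/s_i\le1+4^{-k}\lambda_i^2$,
$$\operatorname{Tr}(xA_a^2)=\sum_i\frac{\lambda_i}{s_i}\|Y_av_i\|^2\le\frac\tau2+4^{-k}N\le\tau .$$
So $x\in\mathcal K$.

**The potential.** Let $\Psi(x)=\operatorname{Tr}(x\log x)$. Take $x\succ0$ with eigenvalues $x_i$, and work in an eigenbasis. The second derivative of $\Psi$ at $x$ in a symmetric direction $E$ is $\sum_{i,j}E_{ij}^2/\Lambda(x_i,x_j)$, where $\Lambda$ is the logarithmic mean. Since $\Lambda(x_i,x_j)\le(x_i+x_j)/2$, the Cauchy–Schwarz inequality gives
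$$f_a(E)^2\le\Big(\sum_{i,j}(A_a)_{ij}^2\,\frac{x_i+x_j}2\Big)\Big(\sum_{i,j}\frac{E_{ij}^2}{\Lambda(x_i,x_j)}\Big)=\operatorname{Tr}(xA_a^2)\,\Psi''(x)[E,E].$$
Integrating along the segment between $x,y\in\mathcal K$ yields, for every $a\in\mathcal A$,
$$\frac{\Psi(x)+\Psi(y)}2-\Psi\Big(\frac{x+y}2\Big)\ge\frac{f_a(x-y)^2}{8\tau}.$$
For singular matrices, add $\epsilon I$ to both endpoints and let $\epsilon\to0$.

On $\mathcal K$ we have $-3\log(D/3)\le\Psi\le3\log3$. So $\Phi=4\tau\big(\Psi+3\log(D/3)\big)$ satisfies (8) and has height $12\tau\log D\le C\tau\log(d/\tau)$. ∎
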